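\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact persistence exponents for Hermitian matrix-valued $2d$-diffusion and Kac polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $2d$-diffusion equation for a field of $r\times r$ complex Hermitian matrices, started from Gaussian white noise. For every fixed $r$, we prove that the field at a given point stays positive definite during the time interval $[1,t]$ with probability $t^{-\theta_r+o(1)}$, and we compute $\theta_r$ exactly. The exponent $\theta_1=3/16$ of Poplavskyi and Schehr is the first member of this family. The next one, $\theta_2\approx0.607$, governs the confinement of four independent diffusing fields to the forward light cone. We also prove that a Kac polynomial of even degree $n$ with independent GUE coefficients is positive definite on the real line with probability $n^{-4\theta_r+o(1)}$. Both results follow from an exact formula for the probability that a product of a fixed reflection and a truncated random reflection has no real eigenvalue.
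\end{abstract}

\maketitle

The persistence of a random process is the probability that it keeps its sign over a long time. In scale invariant systems it typically decays as a power $t^{-\theta}$. When the process is not Markovian, $\theta$ depends on the whole history and is rarely known exactly \cite{BMS13}.

A basic example is the diffusion equation with random initial data \cite{MSBC96,DHZ96}. In two dimensions, the normalised field at a point is, in the time $T=\ln t$, the Gaussian stationary process (GSP) with correlator $\sech(T/2)$. The same GSP controls the probability that a Kac polynomial has no real root \cite{DPSZ02,SM07}. Poplavskyi and Schehr \cite{PS18} found its exponent, $3/16$, from truncated orthogonal matrices and from the solution of the Glauber chain \cite{DHP95}. FitzGerald, Tribe and Zaboronski \cite{FTZ22} gave a rigorous derivation for the GSP, including the prefactor, based on the Pfaffian structure of its zeros \cite{MS13}. Since then, the exponent for polynomials has been extended to coefficients of finite variance \cite{GM24}, and the persistence of the GSP has been expressed through Painlev\'e VI \cite{DC26}.

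These results concern a scalar field. For a field of Hermitian matrices, the natural counterpart of staying positive is staying positive definite. This is a constraint on the smallest eigenvalue, a process which is neither Gaussian nor Markovian. The closest exact results concern the zeros of the determinant of a power series whose coefficients are matrices without symmetry \cite{Kr09,Fo10}, and the related truncations of higher rank \cite{GP19}. They do not address positivity. In this Letter we solve the complex Hermitian problem for every matrix size $r$. To our knowledge, the exponent was not known for any $r\ge2$.

{\it Main results.} Fix $r\ge1$. Equip the $r\times r$ complex Hermitian matrices with the scalar product $\Tr XY$, and write $X\succ0$ if $X$ is positive definite. A GUE matrix has density proportional to $e^{-\Tr G^2/2}$. Let $\Phi({\bf x},t)$ be Hermitian and solve $\partial_t\Phi=\Delta\Phi$ in $\R^2$. At time $0$, its $r^2$ coordinates in an orthonormal basis are independent standard white noises. Let $G_0,G_1,\dots$ be independent GUE matrices, and define
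\begin{align*}
p_r(t)&=\Prob\big[\Phi({\bf 0},s)\succ0\text{ for all }s\in[1,t]\big],\\
q_r(n)&=\Prob\Big[\sum_{k=0}^nG_kx^k\succ0\text{ for all }x\in\R\Big].
\end{align*}
We prove that, as $t\to\infty$ and as $n\to\infty$ through even integers,
\begin{equation}\label{main}
p_r(t)=t^{-\theta_r+o(1)},\qquad q_r(n)=n^{-4\theta_r+o(1)},
\end{equation}
where
\begin{align}
\theta_r&=\frac{r^2}{8}-\frac1{16}-\frac1{4\pi}\int_0^\infty\ln m_r(\lambda)\,d\lambda,\label{theta}\\
m_r(\lambda)&=\frac{\int_0^{\pi/2}\sinh(\lambda\phi)\cos^{r-1}\phi\,d\phi}
{\int_0^{\pi/2}\cosh(\lambda\phi)\cos^{r-1}\phi\,d\phi}.\label{mr}
\end{align}

The functions $m_r$ are elementary. For $r=1$ one has $m_1=\tanh(\pi\lambda/4)$. Since $\int_0^\infty\ln\tanh y\,dy=-\pi^2/8$, Eq.~\eqref{theta} gives $\theta_1=3/16$. The next two exponents are
\begin{align*}
\theta_2&=\frac12-\frac1{4\pi}\int_0^\infty\ln\Big(1-\frac{\lambda}{\sinh(\pi\lambda/2)}\Big)d\lambda,\\
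\theta_3&=1-\frac1{4\pi}\int_0^\infty\ln\Big(1-\frac{1+\lambda^2/2}{\cosh(\pi\lambda/2)}\Big)d\lambda.
\end{align*}
Numerically, $\theta_2\approx0.607$ and $\theta_3\approx1.267$. In the basis of Pauli matrices, the event for $r=2$ says that four independent scalar fields satisfy $\phi_0>(\phi_1^2+\phi_2^2+\phi_3^2)^{1/2}$ throughout $[1,t]$. So $\theta_2$ is the persistence exponent of the light cone.

{\it Truncated random reflections.} Following the strategy of \cite{PS18}, we first solve a finite matrix model. A reflection is a matrix $R=R^*=R^{-1}$. Its signature lists the multiplicities of the eigenvalues $+1$ and $-1$. Write $r=r_++r_-$ with integers $r_\pm\ge0$. Let
\begin{equation}\label{block}
R=\begin{pmatrix}A&B\\B^*&\alpha\end{pmatrix}
\end{equation}
be a uniformly distributed reflection of $\C^{2n}\oplus\C^r$ with signature $(n+r_+,n+r_-)$. Let $J$ be a fixed reflection of $\C^{2n}$ with signature $(n,n)$. Our model is $M_n=JA$, and $Q_n$ denotes the probability that $M_n$ has no real eigenvalue.

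We do not need the full law of the spectrum. If $v$ is an eigenvector with a non-real eigenvalue, then $v\perp Jv$, and removing these two vectors leaves a copy of $M_{n-1}$. Repeating this step gives
\begin{multline}\label{jpdf}
Q_n=\frac{\kappa_1\cdots\kappa_n}{n!}\int_{\D_+^n}\prod_{i<j}|z_i-z_j|^2|z_i-\bar z_j|^2\\
\times\prod_i2\im z_i\,(1-|z_i|^2)^{r-1}d^2z_i,
\end{multline}
where $\D_+$ is the upper half of the unit disc and the constants $\kappa_k$ are explicit. For $r=1$, this integral is proportional to the volume of the contractive polynomials without real roots, studied in \cite{AP14}.

The hyperbolic translations of the disc along its real diameter reduce \eqref{jpdf} to a Hankel determinant. For $x>0$ put
\begin{equation}\label{W}
W(x)=2x\tanh(\pi x)\,|\Gamma(\nu+ix)|^2,\quad \nu=\tfrac{r+1}2,
\end{equation}
and $\sigma(x)=m_r(2x)/\tanh(\pi x)$. Let $\varphi_0,\varphi_1,\dots$ be obtained by orthonormalising the functions $x^{2k}\sqrt{W}$ in $L^2(0,\infty)$. Then, for all $n$,
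\begin{multline}\label{exact}
Q_n=\prod_{k=1}^n\frac{\Gamma(k+r/2)^2}{\Gamma(k+r_+)\Gamma(k+r_-)}\\
\times\det_{0\le j,k<n}\int_0^\infty\sigma\,\varphi_j\varphi_k\,dx .
\end{multline}
The density $\sum_{k<n}\varphi_k(x)^2$ grows like $(\ln n)/\pi$, and we deduce
\begin{equation}\label{Qasym}
Q_n=n^{\,r_+r_--2\theta_r+o(1)}.
\end{equation}

{\it From reflections to diffusion.} Now take $r_-=0$ and $n=rL$ with $L$ an integer. As in \cite{Kr09,PS18}, the link with Gaussian series goes through a transfer function,
\begin{equation}\label{transfer}
\Theta(x)=\alpha+xB^*(J-xA)^{-1}B .
\end{equation}
Almost surely, $M_n$ has no real eigenvalue if and only if $\Theta\succ0$ on $(-1,1)$. Away from $\pm1$, the function $\sqrt{2n}\,\Theta$ is close to $f(x)=\sum_{k\ge0}G_kx^k$.

To compare probabilities of rare events we need more than this approximation. We construct from $R$ a multiplicative random walk $S_k$ on positive definite matrices. It bounds $Z=(1-\Theta)(1+\Theta)^{-1}$ from both sides: for $0\le x<1$ and $K\le 2L$,
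\begin{align}
Z&\preceq(1-x)\sum_{k<2L}x^kS_k,\label{arith}\\
Z^{-1}&\preceq(1-x)\sum_{k<K-1}x^kS_k^{-1}+\frac{2x^{K-1}}{1-x}S_{K-1}^{-1}.\label{harm}
\end{align}
Since $\Theta\succ0$ means $Z\prec1$, these inequalities give a sufficient and a necessary condition for persistence. The first $n^{1-\delta}$ steps of the walk can be linearised. The remaining steps can be controlled at a cost $n^{-O(\delta)}$ in probability. Letting $\delta\to0$ turns \eqref{Qasym} into \eqref{main}. Complete proofs are in the Supplementary Material. They do not use the known scalar result.

In summary, $3/16$ belongs to an infinite family of exactly computable persistence exponents, one for each cone of positive definite complex Hermitian matrices. We have determined the exponents but not the prefactors. Eqs.~\eqref{exact} and \eqref{Qasym} hold for all $(r_+,r_-)$. They suggest the exponent $\theta_r-r_+r_-/2$ for a diffusing field that keeps an indefinite signature, but we prove the passage to diffusion only in the definite case. Real symmetric matrices are not covered by the method.

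\onecolumngrid
\newpage
\begin{center}
{\large\bf Supplementary Material}
\end{center}

Sections 1--3 solve the matrix model, and Sections 4--6 prove Eq.~\eqref{main}. The size $r$ is fixed, and the positive constants $c,C$ may depend on it. Scalars stand for multiples of the identity, and $\|\cdot\|$ is the operator norm.

\section{1) Derivation of Eq.~(\ref{jpdf})}

We remove one pair of eigenvalues at a time, in the spirit of Edelman's treatment of real Gaussian matrices \cite{Ed97}. Put $N=2n+r$ and $w(z)=(1-|z|^2)^{r-1}$. Let $\chi_n$ be the characteristic polynomial of $M_n$. It is real because $M_n^*=JM_nJ$, and its roots satisfy $|z|\le1$.

Suppose that $M_nv=zv$ with $|v|=1$ and $\im z>0$. Then $Av=zJv$. Since $v^*Av$ is real, $v^*Jv=0$. The lines $[v]$ with $v^*Jv=0$ form a manifold ${\cal V}$ of real dimension $4n-3$. It is the quotient, by the common phase, of two spheres of radius $2^{-1/2}$ in $\C^n$. Hence
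\[
{\rm vol}\,{\cal V}=2^{2-2n}\pi^{2n-1}/\Gamma(n)^2 .
\]

{\it The conditional law.} Fix $[v]\in{\cal V}$ and $z$. The equation $Av=zJv$ means that $Rv=v':=zJv+y$ with $y\in\C^r$ and $|y|^2=1-|z|^2$. Then $v'\perp v$, and $R$ exchanges $v$ and $v'$. Given $Rv=v'$, unitary invariance shows that $R$ restricts to a uniform reflection of $\{v,v'\}^\perp$, with signature $(n-1+r_+,n-1+r_-)$. This space contains $H'=\C^{2n}\cap\{v,Jv\}^\perp$ with codimension $r$, and $J$ has signature $(n-1,n-1)$ on $H'$. So the compression of $M_n$ to $H'$ has the law of $M_{n-1}$. Moreover $(Jv)^*M_n=\bar z(Jv)^*$. Thus $M_n$ is block triangular in the decomposition $\C v\oplus H'\oplus\C Jv$, and
\[
\chi_n(\zeta)=(\zeta-z)(\zeta-\bar z)\chi_{n-1}(\zeta).
\]

{\it The density.} Write $Rv=av+\sqrt{1-a^2}\,u$. Here $(1+a)/2$ has the Beta$(n+r_+,n+r_-)$ law, and $u$ is independent and uniform on the unit sphere of $v^\perp\simeq\C^{N-1}$. The vector $Av$ lies in the real space $\{\xi\in\C^{2n}:v^*\xi\in\R\}$, of dimension $4n-1$. For $|z|<1$, its density at $zJv$ is
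\[
\frac{\Gamma(N)}{2^{N-1}\Gamma(n+r_+)\Gamma(n+r_-)}\cdot\frac{\Gamma(N-1)}{\pi^{2n-1}\Gamma(r)}\,w(z),
\]
and the map $R\mapsto Av$ is a submersion over this point. Non-real eigenvalues with $|z|=1$ have probability zero. Indeed, $Rv=zJv$ imposes $2N-2$ independent conditions on $R$, while such pairs $([v],z)$ depend on only $4n-2$ parameters.

{\it The Jacobian.} Tangent vectors to ${\cal V}$ have the form $dv=isJv+\eta$, with $s\in\R$ and $\eta\in H'$. At a zero of $Av-zJv$, the differential of this expression is $(A-zJ)dv-Jv\,dz$. Its component along $v$ is $2s\im z$. Its component in $H'$ is $J(M_{n-1}-z)\eta$ plus a term depending only on $s$. Its component along $Jv$ is $-dz$ plus terms depending on $s$ and $\eta$. The real Jacobian is therefore $2\im z\,|\chi_{n-1}(z)|^2$.

The triples $(R,[v],z)$ with $Av=zJv$ and $z\in\D_+$ form a smooth manifold. Apply Sard's theorem and the area formula to its projection onto $R$. Sard's theorem shows that the non-real eigenvalues are almost surely simple. The area formula gives the Kac--Rice identity: for measurable $F\ge0$,
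\[
\E\sum_{z\in\D_+:\,\chi_n(z)=0}F\Big(z,\frac{\chi_n}{(\cdot-z)(\cdot-\bar z)}\Big)
=\kappa_n\int_{\D_+}2\im z\;w(z)\,\E\big[|\chi_{n-1}(z)|^2F(z,\chi_{n-1})\big]\,d^2z,
\]
where
\begin{equation}\label{kappa}
\kappa_n=\frac{\Gamma(2n+r)\,\Gamma(2n+r-1)}{2^{4n+r-3}\,\Gamma(r)\,\Gamma(n)^2\,\Gamma(n+r_+)\,\Gamma(n+r_-)} .
\end{equation}
Applying this identity $n$ times gives the mean number of ordered $n$-tuples of distinct eigenvalues in $\D_+$. That mean is $n!\,Q_n$, which proves \eqref{jpdf}.

\section{2) Derivation of the exact formula (\ref{exact})}

Write $Q_n=\kappa_1\cdots\kappa_n\,I_n$. For real polynomials define the skew product
\[
\langle f,g\rangle=2\int_{\D_+}\im(\bar fg)\,w\,d^2z=\frac1i\int_{|z|<1}\sgn(\im z)\,\bar fg\,w\,d^2z .
\]
The integrand in \eqref{jpdf} is $i^{-n}\prod_jw(z_j)$ times the Vandermonde determinant of $\bar z_1,z_1,\dots,\bar z_n,z_n$. By de Bruijn's formula \cite{dB55}, $I_n$ is the Pfaffian of $(\langle z^j,z^k\rangle)_{0\le j,k<2n}$. The entries with $j-k$ even vanish by angular integration. Hence
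\[
I_n=\big|\det\nolimits_{0\le j,k<n}\langle z^{2j},z^{2k+1}\rangle\big| .
\]

Substitute $z=\tanh\zeta$, with $\zeta=s+i\phi/2$ and $|\phi|<\pi/2$. Associate to $f$ the function $F(\zeta)=f(\tanh\zeta)\sech^{r+1}\zeta$, and likewise $G$ to $g$. Since $1-|z|^2=\cos\phi/|\cosh\zeta|^2$,
\[
\bar fg\,w\,d^2z=\tfrac12\,\bar FG\cos^{r-1}\phi\;ds\,d\phi .
\]
The derivative $d/d\zeta$ acts on $f$ as ${\cal D}=(1-z^2)\partial_z-(r+1)z$. The polynomial ${\cal D}^k1$ has degree $k$, the parity of $k$, and leading coefficient $(-1)^k(r+k)!/r!$. The associated function $F$ has Fourier transform $(i\lambda)^ku(\lambda)$ on the real line, where $u$ is given by the first of the two classical beta integrals
\[
u(\lambda)=\int_\R e^{-i\lambda s}\sech^{r+1}s\,ds=\frac{2^r}{r!}\,|\Gamma(\nu+i\lambda/2)|^2,
\qquad
\int_0^{\pi/2}\cosh(\lambda\phi)\cos^{r-1}\phi\,d\phi=\frac{\pi}{r\,u(\lambda)} .
\]
Moving to the line $\im\zeta=\phi/2$ multiplies each Fourier transform by $e^{-\lambda\phi/2}$. Plancherel's formula, integration over $\phi$, and the substitution $\lambda=2x$ give
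\[
(-1)^{j+k+1}\langle{\cal D}^{2j}1,{\cal D}^{2k+1}1\rangle
=\frac1r\int_0^\infty\lambda^{2j+2k+1}m_r(\lambda)u(\lambda)\,d\lambda
=\frac{2^{r+1}4^{j+k}}{r\,r!}\int_0^\infty x^{2j+2k}\sigma(x)W(x)\,dx .
\]

We use two facts about the continuous dual Hahn polynomials $P_k(x^2)$ with parameters $a,b,\nu>0$ \cite[Sec.~9.3]{KLS10}. They have leading coefficient $(-1)^k$ and satisfy
\begin{gather}
\frac1{2\pi}\int_0^\infty\Big|\frac{\Gamma(a+ix)\Gamma(b+ix)\Gamma(\nu+ix)}{\Gamma(2ix)}\Big|^2P_jP_k\,dx
=\delta_{jk}\,k!\,\Gamma(k+a+b)\Gamma(k+a+\nu)\Gamma(k+b+\nu),\label{norm}\\
\sum_{k\ge0}\frac{P_k(x^2)}{(a+b)_k\,k!}\,t^k=(1-t)^{-\nu+ix}\,{}_2F_1(a+ix,b+ix;a+b;t).\label{gen}
\end{gather}
For $a=b=1/2$, the weight in \eqref{norm}, including the factor $1/2\pi$, is $W$. The squared norm is then $k!^2\,\Gamma(k+1+r/2)^2$. Triangular changes of basis now give
\[
I_n=\prod_{k=1}^n\Big[\frac{r!^2}{\Gamma(2k+r-1)\Gamma(2k+r)}\cdot\frac{2^{r+1}16^{k-1}}{r\,r!}\cdot\Gamma(k)^2\,\Gamma(k+r/2)^2\Big]\;
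\det_{0\le j,k<n}\int_0^\infty\sigma\varphi_j\varphi_k\,dx .
\]
By \eqref{kappa}, the $k$th bracket times $\kappa_k$ equals $\Gamma(k+r/2)^2/[\Gamma(k+r_+)\Gamma(k+r_-)]$. This proves \eqref{exact}.

\section{3) Asymptotics of the determinant and Eq.~(\ref{Qasym})}

By \eqref{mr}, $m_r(\lambda)$ is an average of $\tanh(\lambda\phi)$ over $0<\phi<\pi/2$. Hence $\sigma\le1$. Also $\sigma$ extends to a positive continuous function on $[0,\infty)$, and $1-\sigma$ decays exponentially. Let ${\sf P}$ be the projection onto $\varphi_0,\dots,\varphi_{n-1}$. For a function $s$ with $c\le s\le1$, write $D_n(s)=\det_{j,k<n}\int s\varphi_j\varphi_k$. We show that
\begin{equation}\label{szego}
\lim_{n\to\infty}\frac{\ln D_n(\sigma)}{\ln n}=\frac1\pi\int_0^\infty\ln\sigma\,dx .
\end{equation}

{\it The kernel on compact sets.} Take $a=b=1/2$ in \eqref{gen}. The only singularity in the closed unit disc is $t=1$. By Gauss's connection formula, the right side near $t=1$ is the sum of
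\[
\frac{\Gamma(2ix)}{\Gamma(1/2+ix)^2}\,(1-t)^{-\nu-ix}\,\big(1+O(1-t)\big)
\]
and the same term with $x$ replaced by $-x$. The factors $1+O(1-t)$ are analytic. Darboux's method and \eqref{norm} give, with a suitable choice of signs,
\[
\varphi_k(x)=\sqrt{\frac2{\pi k}}\,\cos\big(x\ln k+\vartheta(x)\big)+O(k^{-3/2}),
\qquad \vartheta(x)=\arg\frac{\Gamma(2ix)}{\Gamma(1/2+ix)^2\,\Gamma(\nu+ix)},
\]
uniformly on any compact interval $I\subset(0,\infty)$. Replace the sum over $k$ by an integral over $\ln k$. Since $\vartheta$ is smooth, we obtain
\[
{\sf P}(x,x')=\frac{\sin((x-x')\ln n)}{\pi(x-x')}+O(1),\qquad x,x'\in I .
\]
Both $\int_I{\sf P}(x,x)dx$ and $\iint_{I^2}{\sf P}(x,x')^2dx\,dx'$ are therefore $(|I|/\pi+o(1))\ln n$. Their difference is half the squared Hilbert--Schmidt norm of the commutator $[1_I,{\sf P}]$. So
\begin{equation}\label{comm}
\|[1_I,{\sf P}]\|_{\rm HS}^2=o(\ln n).
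\end{equation}

{\it No mass escapes to $0$ or $\infty$.} Let $\psi=\Gamma'/\Gamma$ and $\varrho(x)=2\re[\psi(\nu+ix)-\psi(1/2+ix)]$. We have $\varrho(x)\ge c/(1+x^2)$. For $\nu=1$ this holds because $\varrho/2$ is the cosine transform of the strictly convex decreasing function $1/(1+e^{t/2})$, so it is positive and asymptotic to $1/(8x^2)$. The cases $\nu=3/2,2,\dots$ follow from $\psi(z+1)=\psi(z)+1/z$. Stirling's formula gives $\int_0^\infty\varrho\,dx=\pi(\nu-1/2)$.

Apply $\partial_\nu-\partial_b$ to \eqref{norm} with $j=k$, at $a=b=1/2$. The derivative of $P_k$ has lower degree and does not contribute. We get $\int\varrho\,\varphi_k^2\,dx=\psi(k+\nu+1/2)-\psi(k+1)$, and hence
\[
\frac1{\ln n}\int_0^\infty\varrho(x){\sf P}(x,x)\,dx\longrightarrow\nu-\frac12=\frac1\pi\int_0^\infty\varrho\,dx .
\]
The nonnegative functions $\varrho(x){\sf P}(x,x)/\ln n$ converge pointwise to $\varrho/\pi$, and their integrals converge. By Scheff\'e's lemma they converge in $L^1$. Thus
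\begin{equation}\label{trace}
\frac{\Tr({\sf P}g)}{\ln n}\longrightarrow\frac1\pi\int_0^\infty g\,dx\qquad\text{whenever }|g(x)|\le\frac C{1+x^2}.
\end{equation}

{\it From traces to determinants.} We use the standard inequalities (cf.\ \cite{LS96})
\[
0\le\ln D_n(s)-\Tr({\sf P}\ln s)\le C\,\|[s,{\sf P}]\|_{\rm HS}^2 .
\]
To check them, let $e$ run over an orthonormal eigenbasis of ${\sf P}s{\sf P}$ in the range of ${\sf P}$. By Taylor's formula, $\ln\int se^2-\int e^2\ln s$ lies between $0$ and $C$ times the variance of $s$ under $e^2dx$. This variance is $\|(1-{\sf P})se\|_2^2=\|[s,{\sf P}]e\|_2^2$. Now sum over $e$.

The left inequality for $s=\sigma$, with \eqref{trace}, gives the lower bound in \eqref{szego}. For the upper bound, take a step function $s$ with $\sigma\le s\le1$ and $s=1$ outside a compact subset of $(0,\infty)$. Then $D_n(\sigma)\le D_n(s)$, and $\ln D_n(s)/\ln n\to\pi^{-1}\int\ln s$ by \eqref{comm} and \eqref{trace}. Letting $s$ decrease to $\sigma$ proves \eqref{szego}.

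The right side of \eqref{szego} equals $\frac18+\frac1{2\pi}\int_0^\infty\ln m_r\,d\lambda=r^2/4-2\theta_r$. The $k$th factor of the product in \eqref{exact} is $1-(r_+-r_-)^2/(4k)+O(k^{-2})$. Since $r^2-(r_+-r_-)^2=4r_+r_-$, Eq.~\eqref{Qasym} follows.

\section{4) The transfer function and the inequalities (\ref{arith}), (\ref{harm})}

We use the matrix Schur algorithm. The independence of its parameters in invariant ensembles is a known mechanism \cite{KN04}; we derive the version needed here.

Let $J$ be a reflection of a space $H$. Let $R$, written as in \eqref{block}, be a uniform reflection of $H\oplus\C^r$ with signature $(n_+,n_-)$, where $n_\pm\ge r$. Define $\Theta$ by \eqref{transfer}. Its law does not change if $J$ is taken uniform with the same signature and independent of $R$, and we do so. For $|x|<1$, the vector $f=\Theta(x)e$ is determined by
\begin{equation}\label{system}
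R(u,e)=(u',f),\qquad u=xJu' .
\end{equation}

The corner $\alpha$ has the complex Jacobi law \cite[Ch.~3]{Fo10b}. It is distributed as $(X_++X_-)^{-1/2}(X_+-X_-)(X_++X_-)^{-1/2}$, where $X_\pm$ are independent complex Wishart matrices with $n_\pm$ degrees of freedom. Its density on $-1\prec\alpha\prec1$ is proportional to
\begin{equation}\label{jacobi}
\det(1+\alpha)^{n_+-r}\det(1-\alpha)^{n_--r}.
\end{equation}
Put $\rho=(1-\alpha^2)^{1/2}$ and $g=(1-\alpha)^{1/2}(1+\alpha)^{-1/2}$. If $n_+>r$, unitary invariance and $\E X_+^{-1}=1/(n_+-r)$ give
\begin{equation}\label{meang}
\E g^2=n_-/(n_+-r).
\end{equation}

From $R^2=1$ we get $B=V\rho$, with $V$ an isometry and $AV=-V\alpha$. Use $V$ to identify $H$ with $H'\oplus\C^r$. Then $A=J'\oplus(-\alpha)$, where $J'$ is a reflection of signature $(n_+-r,n_--r)$. The pair $(R',J')$ with $R'=J$ is of the same type as $(R,J)$. Given $R$, the reflection $R'$ is uniform, so the transfer function $\Theta'$ of this pair is independent of $\alpha$.

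Write $u=(u_1,u_2)$ and $u'=(u_1',u_2')$. Then \eqref{system} reads
\[
u_1'=J'u_1,\qquad u_2'=\rho e-\alpha u_2,\qquad f=\rho u_2+\alpha e,\qquad xR'u'=u .
\]
The first and last equations give $u_2=x\Theta'(x)u_2'$. The middle two give $e\mp f=g^{\pm1}(u_2'\mp u_2)$. With ${\cal C}(X)=(1-X)(1+X)^{-1}$, we conclude that
\begin{equation}\label{cayley}
{\cal C}(\Theta(x))=g\;{\cal C}(x\Theta'(x))\;g .
\end{equation}

Now let $r_-=0$ and $n=rL$, and iterate. We obtain independent matrices $\alpha_0,\dots,\alpha_{2L-1}$, with associated $g_k$, and transfer functions $\Theta_0=\Theta,\Theta_1,\dots,\Theta_{2L}$. The signature at step $k$ is
\begin{equation}\label{signatures}
(n_+,n_-)=\big(r(L-j+1),\,r(L-j)\big)\ \text{ if }k=2j,\qquad
(n_+,n_-)=\big(r(L-j),\,r(L-j)\big)\ \text{ if }k=2j+1 .
\end{equation}
At $k=2L$ the signature is $(r,0)$, so $\Theta_{2L}=1$. For $0\le x<1$, the matrices $Z_k={\cal C}(\Theta_k(x))$ therefore satisfy
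\begin{equation}\label{rec}
Z_{2L}=0,\qquad Z_k=g_k\,\omega(Z_{k+1})\,g_k,\qquad \omega(z)=\frac{1-x+(1+x)z}{1+x+(1-x)z}.
\end{equation}

The function $\omega$ is concave on $[0,\infty)$, with $\omega(1)=1$ and $\omega'(1)=x$. Also $1/\omega(z)=\omega(1/z)$. Hence
\[
\omega(z)\le1-x+xz,\qquad \frac1{\omega(z)}\le1-x+\frac xz,\qquad \frac1{\omega(z)}\le\frac2{1-x}.
\]
These inequalities pass to matrices by diagonalisation. Iterating them in \eqref{rec} proves \eqref{arith} and \eqref{harm}, with
\[
\Pi_k=g_0g_1\cdots g_k,\qquad S_k=\Pi_k\Pi_k^* .
\]
For negative arguments, note that ${\cal C}(-X)={\cal C}(X)^{-1}$. By \eqref{cayley}, the functions $(-1)^k\Theta_k(-x)$ obey the same recursion with $\alpha_k$ replaced by $(-1)^k\alpha_k$. We call this the mirrored sequence. By \eqref{jacobi} and \eqref{signatures}, it has the same law as the original one.

Finally, the Schur complement formula and $R^2=1$ give $\det\Theta(x)=\pm\chi_n(x)/\det(J-xA)$. Almost surely $\pm1$ are not eigenvalues of $M_n$. Otherwise $Rv=\pm Jv$ for some nonzero $v\in\C^{2n}$, and one of $v+Jv$, $v-Jv$ is a common eigenvector of $J$ and $R$. This has probability zero, because the relevant eigenspaces have dimensions $n$ and at most $n+r$ in $\C^{2n+r}$. By \eqref{rec}, $\Theta(x)\to1$ as $x\to1$. Therefore
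\begin{equation}\label{Qpos}
Q_n=\Prob\big[\Theta(x)\succ0\text{ for all }|x|<1\big].
\end{equation}

\section{5) Gaussian series and Kac polynomials}

For a large integer $K$, put $a=1-(\ln K)^2/K$ and
\[
f_K(x)=\sum_{k<K}G_kx^k,\qquad {\cal E}=\{f\succ0\text{ on }[-a,a]\},\qquad {\cal P}(K)=\Prob[{\cal E}].
\]
With $x=\tanh(T/2)$, the coordinates of $\sqrt{1-x^2}f(x)$ are independent GSPs with correlator $\sech(T/2)$. So are the normalised coordinates of $\Phi({\bf 0},e^T)$, since their covariance at times $t,t'$ is proportional to $1/(t+t')$. By stationarity,
\begin{equation}\label{Pp}
{\cal P}(K)=p_r(t_K),\qquad t_K=\Big(\frac{1+a}{1-a}\Big)^2=K^{2+o(1)} .
\end{equation}

Call a quantity negligible if it is $O(K^{-M})$ for every $M$. Write $u\lesssim v$ if, for every $\epsilon>0$, $u\le K^\epsilon v$ up to a negligible term. Define
\[
s(x)=\min\Big(K,\frac1{1-|x|}\Big)^{1/2},\qquad
b(x)=\begin{cases}s(x)/\ln K,&|x|\le a,\\ s(x)(\ln K)^{1/4},&a<|x|\le1.\end{cases}
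\]
We prove that
\begin{gather}
\Prob\big[f_K\succ-b\text{ on }[-a,a]\big]\lesssim{\cal P}(K)\lesssim\Prob\big[f_K\succ b\text{ on }[-1,1]\big],\label{robust}\\
q_r(2K)\lesssim{\cal P}(K)^2\lesssim q_r(2K).\label{kac}
\end{gather}
The proof uses three observations.

(i) {\it Tails.} Since $a^K\le e^{-(\ln K)^2}$, Markov's inequality gives $\sum_{k\ge K}\|G_k\|a^k\le1/K$ outside an event of negligible probability.

(ii) {\it Shifts.} Let $h(x)=\sum h_kx^k$, the sum running over even $k<K$, with
\[
h_k=\frac{C}{\sqrt{k+1}}\Big(\frac1{\ln K}+(\ln K)^{1/4}\,1_{\{k\ge K/(2\ln^2K)\}}\Big).
\]
For large $C$ we have $h\ge b$ on $[-1,1]$. To see this, keep the terms with $s(x)^2/2\le k<s(x)^2$, or the term $k=0$ if $s(x)<2$. Also $\sum h_k^2=o(\ln K)$. Adding a fixed multiple of $h$ to the series multiplies the Gaussian density by a factor whose logarithm is Gaussian, with mean and variance $o(\ln K)$ under both laws. So the probabilities of any event before and after the shift are related by $\lesssim$ in both directions.

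(iii) {\it Conditioning.} Given ${\cal E}$, the mean of $G_k$ vanishes for odd $k$, by the symmetry $x\to-x$. For even $k$ it is positive semidefinite. Indeed, adding $\tau vv^*$ to $G_k$ with $\tau>0$ can only increase the probability of ${\cal E}$, and the derivative of that probability at $\tau=0$ is $\E[v^*G_kv;{\cal E}]$.

For the fluctuations we use Harg\'e's inequality \cite{Ha04}. It states that if $Y$ has a log-concave density with respect to the law of a centred Gaussian vector $X$, then $\E U(Y-\E Y)\le\E U(X)$ for every convex function $U$. Since ${\cal E}$ is convex, it applies to any finite set of coefficients conditioned on ${\cal E}$. For matrices $X_0,\dots,X_m$ with $m\le2K$, take
\[
U=\max_{\pm}\ \max_{j\le m}\ \frac{\|\sum_{k\le j}(\pm1)^kX_k\|}{\max(j+1,\,K/\ln^2K)^{1/2}} .
\]
For independent GUE matrices, Doob's inequality on each dyadic range gives $\E U\le C\ln\ln K$. Summation by parts gives $\|\sum_kX_kx^k\|\le CUs(x)$ for $a\le|x|\le1$. Hence, given ${\cal E}$, with probability at least $3/4$,
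\begin{equation}\label{edge}
f_K(x)\succeq-C\,s(x)\ln\ln K\qquad\text{for }a\le|x|\le1 .
\end{equation}

{\it Proof of \eqref{robust}.} If $f_K\succ-b$ on $[-a,a]$ and (i) holds, then $f+2h\succ0$ on $[-a,a]$. If ${\cal E}$, (i) and \eqref{edge} hold, then $f_K+2h\succ b$ on $[-1,1]$. Both inequalities now follow from (ii).

{\it Proof of \eqref{kac}.} Up to a null event, a Kac polynomial $F$ of degree $2K$ is positive definite on $\R$ exactly when $F(x)$ and $\widetilde F(x)=x^{2K}F(1/x)$ are both positive definite on $[-1,1]$. By (i), outside a negligible event, the first $K$ terms of each then satisfy the event on the left of \eqref{robust}. These two sets of coefficients are independent, which gives the first inequality.

For the second, take independent GUE sequences $(G_k)$ and $(G_k')$. Give $F$ the coefficients $G_0,\dots,G_K,G'_{K-1},\dots,G'_0$, and condition each sequence on its event ${\cal E}$. The conditioning has probability ${\cal P}(K)^2$. By (iii), the conditional means of $F$ and $\widetilde F$ are positive semidefinite on $\R$, and both polynomials satisfy the bound \eqref{edge} with conditional probability at least $1/2$. On $[-a,a]$, both are at least $-2/K$ outside a negligible event, by (i). Adding $h(x)+x^{2K}h(1/x)$ to $F$ then makes it positive definite on $\R$. The coefficients of this shift have squared norm $o(\ln K)$, so the argument of (ii) applies.

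\section{6) Comparison of the two models and proof of Eq.~(\ref{main})}

Fix $0<\delta<1/2$. Let $K$ and $L$ be powers of $2$, with $n=rL$ and $K$ within a constant factor of $n^{1-\delta}$. We show that, for $r_-=0$,
\begin{equation}\label{compare}
n^{-C\delta}\,{\cal P}(K)\lesssim Q_n\lesssim{\cal P}(K),
\end{equation}
where $C$ does not depend on $\delta$.

{\it The first $K$ steps are Gaussian.} Let $N_k=r(2L-k+1)$ be the value of $n_++n_-$ at step $k$. For $k<K$ set $G_k=\sqrt{N_k}\,\alpha_k$. By \eqref{jacobi}, the density of $G_k$ is proportional to
\[
\det\Big(1+\frac G{\sqrt{N_k}}\Big)^{n_+-n_-}\det\Big(1-\frac{G^2}{N_k}\Big)^{n_--r}
\le\exp\Big(\tau_k\Tr G-\frac{n_--r}{N_k}\Tr G^2\Big).
\]
Here $\tau_k=(n_+-n_-)/\sqrt{N_k}=O(n^{-1/2})$ and $(n_--r)/N_k=1/2+O(1/n)$. For $\|G\|\le\ln n$, the two sides agree up to a factor $1+O(n^{-1}\ln^4n)$. The same is then true of their integrals. Since $Kn^{-1}\ln^4n\to0$, the joint density of $G_0,\dots,G_{K-1}$ is $1+o(1)$ times that of independent GUE matrices on the set
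\[
\max_{k<K}\|G_k\|\le\ln n,\qquad\Big|\sum_{k<K}\tau_k\Tr G_k\Big|\le n^{-\delta/4}.
\]
The complement of this set is negligible under both laws, by the Gaussian upper bound above. For estimates of the type $\lesssim$, we may therefore treat $G_0,\dots,G_{K-1}$ as independent GUE matrices conditioned on $\|G_k\|\le\ln n$.

{\it Linearisation.} Under this last law, the $\alpha_k$ are centred and of norm $O(n^{-1/2}\ln n)$. We have $\Pi_k-\Pi_{k-1}=\Pi_{k-1}(-\alpha_k+O(n^{-1}\ln^2n))$, with $\Pi_{-1}=1$. Apply Azuma's inequality to the entries of $\sum\Pi_{j-1}\alpha_j$, stopped when $\|\Pi_j\|>2$. Outside a negligible event, it gives
\[
\|\Pi_k-1\|\le C\sqrt{(k+1)/n}\,\ln^2n\qquad\text{for all }k<K .
\]
Apply it again to $\sum(\Pi_{j-1}-1)\alpha_j$, stopped when this bound fails. We get $\Pi_k=1-\sum_{j\le k}\alpha_j+O((k+1)n^{-1}\ln^4n)$. By a third application, replacing each $N_j$ by $N_0$ changes the sum by $O((k/n)^{3/2}\ln^2n)$. Thus, outside a negligible event,
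\[
S_k^{\pm1}=1\mp\frac2{\sqrt{N_0}}\sum_{j\le k}G_j+O\Big(\frac{(k+1)\ln^4n}n\Big),\qquad k<K .
\]
In particular $\|S_k^{\pm1}\|\le2$. Summation by parts gives, uniformly in $0\le x<1$,
\begin{equation}\label{lin}
(1-x)\sum_{k<K}x^kS_k^{\pm1}+x^KS_{K-1}^{\pm1}=1\mp\frac2{\sqrt{N_0}}\big[f_K(x)+o(b(x))\big],
\end{equation}
because the error inside the bracket is $O(s(x)^2n^{-1/2}\ln^4n)$ and $s(x)\le\sqrt K$. The same holds for the mirrored sequence, with $f_K(-x)$ in place of $f_K(x)$.

{\it The upper bound in \eqref{compare}.} If $\Theta\succ0$ on $(-1,1)$, then $Z^{-1}\succ1$ there. For $0\le x\le a$, the terms containing $x^{K-1}$ or $x^K$ in \eqref{harm} and \eqref{lin} are negligible. These two equations and their mirrored versions give $f_K\succ-b$ on $[-a,a]$. By \eqref{Qpos} and \eqref{robust}, $Q_n\lesssim{\cal P}(K)$.

{\it The steps $K\le k<L$.} For the lower bound we constrain the later steps, which are independent of the first $K$. Let $\ell_*$ be a power of $2$ within a factor $2$ of $L/\sqrt{\ln n}$. Divide $[K,L)$ into consecutive blocks, a block starting at $k$ having length $\min(k,\ell_*)$. There are at most $2\delta\ln n+O(\sqrt{\ln n})$ blocks. For the $j$th block, of length $\ell_j$, put $\epsilon_j=\sqrt{\ell_j/n}$. We require, for both the original and the mirrored sequence, that
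\begin{itemize}
\item every product of consecutive $g_k$ that starts at the beginning of the block and ends within it has norm at most $e^{\epsilon_j}$;
\item the product over the whole block has norm at most $e^{-2\epsilon_j}$.
\end{itemize}

For large $n$ this event has probability at least $c>0$, where $c$ depends only on $r$. Indeed, by \eqref{jacobi}, uniformly in $k<L$, we have $\E\alpha_k=O(1/n)$, and $\sqrt{N_k}\alpha_k$ converges to a GUE matrix with all its moments. The ratio $N_k/n$ lies in $[1,3]$ and is asymptotically constant on each block. Also $\ell_j\to\infty$ and $\epsilon_j\to0$ uniformly in $j$. The martingale expansion used above, with Doob's inequality in place of Azuma's, shows that the partial products are $1-\sum\alpha_k+o(\epsilon_j)$ in probability, uniformly along the block. By Donsker's theorem, the original and mirrored partial sums, divided by $\epsilon_j$, converge along subsequences to two independent Hermitian Brownian motions on $[0,1]$. Their variance parameter lies in $[1/3,1]$. With probability bounded below, both motions stay $\succ-1/2$ and end $\succ3$. This implies the two requirements.

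All blocks thus satisfy the requirements with probability at least $n^{-C\delta}$. We have $\epsilon_{j+1}\le\sqrt2\,\epsilon_j$ and $\sum_j\epsilon_j\ge c(\ln n)^{1/4}$. Hence, on this event,
\begin{equation}\label{middle}
\|g_K\cdots g_k\|\le e^{\epsilon_1}\quad(K\le k<L),\qquad\|g_K\cdots g_{L-1}\|\le e^{-c(\ln n)^{1/4}},
\end{equation}
where $\epsilon_1=\sqrt{K/n}$.

{\it The steps $L\le k<2L$.} Let $y_k=\Tr[(g_L\cdots g_k)(g_L\cdots g_k)^*]$. By \eqref{meang} and \eqref{signatures}, $\E g_{2j}^2=1$, and $\E g_{2j+1}^2=(L-j)/(L-j-1)$ for $j<L-1$. For $k\le2L-2$, the sequence $y_k/\E y_k$ is therefore a nonnegative martingale, and $\E y_k\le2rL/(2L-k)$. The law of the last factor $g_{2L-1}$ does not depend on $n$. By the maximal inequality, with probability at least $1/2$, both the original and the mirrored sequence satisfy $y_k\le CL/(2L-k)$ for all $L\le k<2L$. Every average $m^{-1}\sum_{i<m}y_{L+i}$ is then at most $C\ln n$. Summation by parts gives
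\begin{equation}\label{last}
(1-x)\sum_{L\le k<2L}x^ky_k\le Cx^L\ln n,\qquad0\le x<1 .
\end{equation}

{\it The lower bound in \eqref{compare}.} Insert \eqref{middle} and \eqref{last} into \eqref{arith}. The second bound in \eqref{middle} absorbs the factor $C\ln n$, so
\[
Z\preceq(1-x)\sum_{k<K}x^kS_k+e^{2\epsilon_1}x^KS_{K-1}.
\]
We have $\sqrt{N_0}\,\epsilon_1x^K=O(\sqrt Kx^K)=o(b(x))$, because $\sqrt Kx^K$ is at most $s(x)$ and is negligible for $x\le a$. By \eqref{lin},
\[
Z\preceq1-\frac2{\sqrt{N_0}}\big[f_K(x)+o(b(x))\big],\qquad0\le x<1,
\]
and likewise for the mirrored sequence. Consequently $f_K\succ b$ on $[-1,1]$ implies $\Theta\succ0$ on $(-1,1)$. The three groups of steps are independent. So \eqref{Qpos} and \eqref{robust} give $n^{-C\delta}{\cal P}(K)\lesssim Q_n$.

{\it End of the proof.} By \eqref{Qasym}, $Q_n=n^{-2\theta_r+o(1)}$. Eq.~\eqref{compare} therefore gives
\[
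n^{-2\theta_r-o(1)}\le{\cal P}(K)\le n^{-2\theta_r+C\delta+o(1)} .
\]
Since $\delta$ is arbitrary, ${\cal P}(K)=K^{-2\theta_r+o(1)}$ along powers of $2$. By \eqref{Pp} and the monotonicity of $p_r$, we obtain $p_r(t)=t^{-\theta_r+o(1)}$, and then ${\cal P}(K)=K^{-2\theta_r+o(1)}$ along all integers. Finally, \eqref{kac} gives $q_r(2K)=K^{-4\theta_r+o(1)}$. This proves \eqref{main}.

\begin{thebibliography}{99}
\bibitem{BMS13} A.~J. Bray, S.~N. Majumdar and G. Schehr, Adv. Phys. {\bf 62}, 225 (2013).
\bibitem{MSBC96} S.~N. Majumdar, C. Sire, A.~J. Bray and S.~J. Cornell, Phys. Rev. Lett. {\bf 77}, 2867 (1996).
\bibitem{DHZ96} B. Derrida, V. Hakim and R. Zeitak, Phys. Rev. Lett. {\bf 77}, 2871 (1996).
\bibitem{DPSZ02} A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni, J. Amer. Math. Soc. {\bf 15}, 857 (2002).
\bibitem{SM07} G. Schehr and S.~N. Majumdar, Phys. Rev. Lett. {\bf 99}, 060603 (2007).
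\bibitem{PS18} M. Poplavskyi and G. Schehr, Phys. Rev. Lett. {\bf 121}, 150601 (2018), arXiv:1806.11275.
\bibitem{DHP95} B. Derrida, V. Hakim and V. Pasquier, Phys. Rev. Lett. {\bf 75}, 751 (1995).
\bibitem{FTZ22} W. FitzGerald, R. Tribe and O. Zaboronski, Ann. Probab. {\bf 50}, 2409 (2022), arXiv:2107.14504.
\bibitem{MS13} S. Matsumoto and T. Shirai, Electron. J. Probab. {\bf 18}, no.~49 (2013).
\bibitem{GM24} P. Ghosal and S. Mukherjee, arXiv:2410.20714.
\bibitem{DC26} I. Dornic and R. Conte, arXiv:2603.28632.
\bibitem{Kr09} M. Krishnapur, Ann. Probab. {\bf 37}, 314 (2009).
\bibitem{Fo10} P.~J. Forrester, J. Stat. Mech. P12018 (2010).
\bibitem{GP19} M. Gebert and M. Poplavskyi, {\it On pure complex spectrum for truncations of random orthogonal matrices and Kac polynomials}, arXiv preprint (2019).
\bibitem{AP14} S. Akiyama and A. Peth\H{o}, J. Math. Soc. Japan {\bf 66}, 927 (2014); P. Kirschenhofer and J. Thuswaldner, Monatsh. Math. {\bf 185}, 689 (2018).
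\bibitem{Ed97} A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997).
\bibitem{dB55} N.~G. de Bruijn, J. Indian Math. Soc. {\bf 19}, 133 (1955).
\bibitem{KLS10} R. Koekoek, P.~A. Lesky and R.~F. Swarttouw, {\it Hypergeometric Orthogonal Polynomials and Their $q$-Analogues} (Springer, 2010).
\bibitem{LS96} A. Laptev and Yu. Safarov, J. Funct. Anal. {\bf 138}, 544 (1996).
\bibitem{KN04} R. Killip and I. Nenciu, Int. Math. Res. Not. {\bf 2004}, 2665; H. Dette and J. Nagel, J. Theoret. Probab. {\bf 25}, 25 (2012).
\bibitem{Fo10b} P.~J. Forrester, {\it Log-Gases and Random Matrices} (Princeton University Press, 2010).
\bibitem{Ha04} G. Harg\'e, Probab. Theory Related Fields {\bf 130}, 415 (2004).
\end{thebibliography}

\end{document}
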